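\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\newtheorem{thm}{Theorem}
\newtheorem{df}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{obs}[thm]{Observation}
\newtheorem{prob}[thm]{Problem}

\begin{document}

\title{Feedback game on nearly bipartite planar graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the feedback game, two players extend a trail in a graph,
and a player who brings it back to the starting vertex wins.
Matsumoto and Nagao proved that deciding the winner is PSPACE-complete
on Eulerian graphs of maximum degree at most~4.
We show that this remains true when the graph is, in addition, planar
and can be made bipartite by deleting two edges.
For Eulerian graphs in which deleting one edge suffices,
the winner can be found in polynomial time.
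Without the Eulerian condition the threshold drops by one:
both the feedback game and undirected edge geography are PSPACE-complete
on planar graphs of maximum degree at most~3
that can be made bipartite by deleting one edge.
\end{abstract}

\section{Introduction}

Graphs in this paper are finite, simple and undirected;
we speak of a multigraph when parallel edges are allowed.
We call a graph {\em Eulerian} when it has no vertex of odd degree.
We write $\Delta(G)$ for the maximum degree of $G$,
and $\beta(G)$ for the least number of edges whose deletion makes $G$ bipartite.
Equivalently, $\beta(G)$ is the least number of monochromatic edges
in a coloring of the vertices with black and white.

Geography games are among the standard PSPACE-complete games on graphs.
Schaefer~\cite{Sch} proved this for directed edge geography.
Fraenkel, Scheinerman and Ullman~\cite{FSU} proved it for undirected edge geography,
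even on planar graphs of maximum degree~3 (see also~\cite{DH}),
and they solved the bipartite case in polynomial time by linear algebra.
The undirected game has also been studied on grids~\cite{SV}
and on graphs of small width~\cite{Bod,HV}.
Our subject is the following variant, due to Matsumoto and Nagao.

\begin{df}[Feedback game~\cite{MN}]
Let $G$ be a connected graph with at least one edge,
and let a token stand on a starting vertex $s$.
Alice and Bob move in turn, Alice first.
A move slides the token along an edge and erases that edge.
A move wins if it brings the token to $s$ or to a vertex with no remaining edge.
\end{df}

{\em Undirected edge geography} has the same moves,
but a return to $s$ has no special effect, and the player who cannot move loses.

On an Eulerian graph the token cannot get stuck away from $s$,
so every play of the feedback game traces a closed trail.
A closed trail changes color an even number of times, which gives the following.

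\begin{obs}\label{obs_parity}
Color the vertices of a connected Eulerian graph black and white arbitrarily.
A play of the feedback game is won by Alice
if and only if it uses an odd number of monochromatic edges.
\end{obs}

In particular, Bob wins on bipartite Eulerian graphs.
In contrast, Matsumoto and Nagao~\cite[Theorem~3 and Corollary~4]{MN} showed that
deciding the winner is PSPACE-complete on Eulerian graphs with $\Delta\leq 4$,
and on general graphs with $\Delta\leq 3$.
They determined the winner on many triangular and toroidal grids,
and Higashitani, Kurimoto and Matsumoto~\cite{HKM} did so
on several classes of Eulerian triangulations.
The reduction in~\cite{MN} does not keep the graph planar.
Moreover, like the one in~\cite{FSU},
it replaces every arc of a digraph by a gadget containing an odd cycle,
so $\beta$ grows with the instance.

We show that neither crossings nor a growing $\beta$ are needed.
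Our main result is that the problem is PSPACE-complete
on planar Eulerian graphs with $\Delta\leq 4$ and $\beta\leq 2$ (Theorem~\ref{thm_main}).
It is polynomial on all Eulerian graphs with $\beta\leq 1$ (Proposition~\ref{prop_easy}).
If the graph need not be Eulerian,
the problem is PSPACE-complete on planar graphs with $\Delta\leq 3$ and $\beta\leq 1$,
and so is undirected edge geography (Theorem~\ref{thm_cubic}).
Thus, unless ${\rm P}={\rm PSPACE}$,
the polynomial algorithm of~\cite{FSU} cannot be extended to allow even one extra edge.
Together these results settle the complexity of the feedback game
for every pair of bounds on $\Delta$ and $\beta$ (Corollary~\ref{cor_table}).

Section~\ref{sec_kernel} recalls the even kernel method and treats the polynomial cases.
Section~\ref{sec_net} proves that an auxiliary game on plane networks is PSPACE-hard.
In Section~\ref{sec_euler} we simulate that game on planar Eulerian graphs,
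and in Section~\ref{sec_cubic} we deal with maximum degree~3.

\section{Even kernels and the polynomial cases}\label{sec_kernel}

For a vertex set $X$, let $\partial X$ be the set of vertices
having an odd number of neighbors in $X$.
During a game, $\partial X$ refers to the edges not yet erased.
A non-empty independent set $X$ with $\partial X=\emptyset$ is an {\em even kernel}~\cite{FSU}.
The next two lemmas restate the method of~\cite{FSU} in the form we need.

\begin{lem}\label{lem_rule}
Let $X$ be an independent set, and let the token be on $v\in\partial X$.
Then the player to move can move into $X$.
If the opponent replies by moving to $v'$, then $v'\notin X$,
and $\partial X$ is replaced by its symmetric difference with $\{v,v'\}$.
\end{lem}
\begin{proof}
The vertex $v$ has a neighbor in $X$. By independence, $v,v'\notin X$.
Each of $v$ and $v'$ loses one neighbor in $X$, and no other vertex does.
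\end{proof}

\begin{lem}[\cite{FSU}]\label{lem_bip}
In undirected edge geography on a bipartite graph,
the player to move from $v$ wins if and only if
the partite set not containing $v$ has a subset $X$ with $\partial X=\{v\}$.
This can be tested in polynomial time.
\end{lem}
\begin{proof}
If $X$ exists, then by Lemma~\ref{lem_rule} the player can move into $X$ at every turn, and wins.
The existence of $X$ is the solvability of a linear system over $\mathbb{F}_2$.
If the system is unsolvable, some sum of its equations reads $0=1$.
That is, the partite set of $v$ has a subset $S$ with $v\in S$ and $\partial S=\emptyset$.
After any move from $v$ to a vertex $w$ we have $\partial S=\{w\}$, so the opponent wins.
\end{proof}

\begin{prop}\label{prop_easy}
The winner of the feedback game on $G$ can be found in polynomial time
if $G$ is bipartite, or if $G$ is Eulerian and $\beta(G)=1$.
\end{prop}
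\begin{proof}
Color $G$ so that $s$ is black,
with no monochromatic edge in the first case
and with exactly one, say $e$, in the second.
Such a coloring is found by trying every edge as $e$.
By Observation~\ref{obs_parity}, Alice wins once $e$ is used.
So we may assume that $e$ is not incident with $s$.

Fix a first move $sw$.
Form $G_w$ from $G-s$ by attaching a new leaf to each neighbor of $s$ other than $w$.
If $e$ exists, delete it, and if its ends are black, attach a new leaf to each of them.
Then $G_w$ is bipartite.

Until $e$ is used, Alice moves from black vertices and Bob from white ones.
If the ends of $e$ are black, a move along $e$ wins for the player making it.
So does a move to $s$, and we have replaced these winning moves by moves to leaves.
If the ends of $e$ are white, a move along $e$ loses for the player making it,
so removing this option does not change the winner.
Hence $sw$ is a winning move if and only if
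the player to move from $w$ loses undirected edge geography on $G_w$.
Now apply Lemma~\ref{lem_bip} for each $w$.
\end{proof}

\section{Network game}\label{sec_net}

In our main reduction, the players first erase edges along a prescribed track,
and the winner is then decided by two connectivity conditions.
This section isolates the underlying game.
All drawings are polygonal.
A {\em corner} at a vertex of a plane multigraph is a sector between consecutive edges.

\begin{df}[Network]\label{def_net}
A {\em network} consists of a sequence of at least two Boolean variables,
each owned by Alice or Bob, and a loopless plane multigraph $N$ with the following structure.
\begin{enumerate}
\item $N$ is the union of a connected {\em red} subgraph and a connected {\em blue} subgraph,
which share exactly one vertex $o$. A red vertex $r\neq o$ is specified.
\item The edges around $o$ form three non-empty intervals:
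the red edges, and two intervals of blue edges, called the {\em first} and the {\em last} edges.
\item Every edge is labeled by a literal, and every variable occurs in a label.
Bob's variables are never negated, and Alice's variables occur only on blue edges.
\item Every variable $x$ has a {\em site}, a point outside $N$,
which is joined by an arc, called a {\em link},
to an interior point of each edge labeled $x$ or $\bar x$.
Adding the sites and links to $N$ creates no crossing,
and the links to edges labeled $x$ are consecutive around the site of $x$.
\end{enumerate}
\end{df}

A {\em red route} is a red path from $r$ to $o$.
A {\em blue route} is a blue cycle through $o$ that uses one first edge and one last edge.

\begin{df}[Network game]
The variables of a network are given values in order, each by its owner.
An edge is {\em true} if its label is true, and a route is true if all its edges are.
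Bob wins if there is a true red route and no true blue route. Otherwise Alice wins.
\end{df}

We shall twice need a closed curve through prescribed vertices.

\begin{lem}\label{lem_curve}
Let $v_1,\dots,v_k$, where $k\geq3$, be distinct non-isolated vertices of a plane multigraph $H$,
and let two corners, possibly equal, be prescribed at each $v_i$.
In polynomial time one can draw a simple closed curve
that visits $v_1,\dots,v_k$ in this order,
enters and leaves each $v_i$ through the prescribed corners,
and otherwise meets $H$ only in polynomially many crossings with edges.
\end{lem}
\begin{proof}
Pach and Wenger~\cite{PW} showed that a planar graph with $k$ vertices
can be embedded in $O(k^2)$ time with every vertex at a prescribed point
and with $O(k)$ bends per edge.
Apply this to the cycle $v_1\dots v_k$,
and perturb the curve into general position with respect to $H$, keeping the $v_i$ on it.
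In a small disc around $v_i$, both $H$ and the curve consist of radii.
Replace the two radii of the curve by two non-crossing arcs
that wind at most twice around $v_i$ and reach it in the prescribed corners.
This adds $O(\deg v_i)$ crossings.
\end{proof}

We also use the crossover of Lichtenstein~\cite{Lic}.
It is a fixed CNF formula with two or three literals in each clause,
whose variable--clause incidence graph has a plane drawing
with four variables $a,b,a',b'$ in this cyclic order on the outer face.
An assignment of these four variables extends to a satisfying assignment
if and only if $a=a'$ and $b=b'$.
Step~1 below is the usual planarization of a formula.
Planar formulas with a cycle through the clauses, as in Step~2, appear in~\cite{KLN}.

\begin{thm}\label{thm_net}
Deciding whether Alice wins the network game is {\rm PSPACE}-hard.
\end{thm}
\begin{proof}
Let $\Phi$ be a quantified Boolean formula in prenex 3-CNF;
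deciding its truth is PSPACE-complete~\cite{SM}.
We may assume that every variable occurs in a clause,
that there are at least two clauses,
and that the universal variables are $x_1,\dots,x_m$ with $m\geq 1$.

Give the existential variables to Alice.
In the order of the prefix, replace each $x_i$ by two variables $p_i,q_i$ owned by Bob.
Obtain a CNF formula $\psi$ from the clauses of $\Phi$
by writing $p_i$ for $x_i$ and $q_i$ for $\bar x_i$.
Consider the game in which the owners assign the variables in order, and
\begin{equation}\label{eq_game}
\text{Bob wins if and only if $p_i\vee q_i$ holds for all $i$ and $\psi$ is false.}
\end{equation}
If $\Phi$ is false, Bob wins by playing $p_i=x_i$ and $q_i=\bar x_i$
according to a winning strategy of the universal player.
If $\Phi$ is true, Alice follows a winning strategy of the existential player,
reading $p_i$ as the value of $x_i$.
Then either some $p_i\vee q_i$ fails,
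or every true literal of $\Phi$ corresponds to a true literal of $\psi$.
So Alice wins if and only if $\Phi$ is true.

We shall modify $\psi$ by introducing new variables,
always so that an assignment satisfies the old formula
exactly when it extends to one satisfying the new formula.
New variables are given to Alice and put at the end of the order.
Such a modification does not change the winner of~\eqref{eq_game}.

\medskip\noindent
{\em Step 1: A plane formula.}
Take the incidence graph of $\psi$ and merge all of Bob's variables into one vertex $o$.
Draw it with polynomially many crossings, each of two edges,
so that the edges around $o$, read from a marked corner,
are the occurrences of
\begin{equation}\label{eq_order}
p_m,\dots,p_1,q_1,\dots,q_m
\end{equation}
in this order.
Suppose that the edge for a literal $\ell$ in a clause $C$
crosses the edge for a literal $\ell'$ in a clause $C'$.
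Put a new copy of the crossover at the crossing,
add the clauses $\ell\vee\bar a$ and $\ell'\vee\bar b$,
and replace the two occurrences in $C$ and $C'$ by $a'$ and $b'$, respectively.
Remove all crossings in this way.

Next, if a variable $z$ of Alice has $d\geq4$ occurrences,
assign them in their cyclic order to variables $z_1=z,z_2,\dots,z_d$,
and add the clauses $\bar z_j\vee z_{j+1}$, with indices modulo $d$.
The drawing stays plane, and each of Alice's variables now occurs at most three times.

\medskip\noindent
{\em Step 2: A curve through the clauses.}
By Lemma~\ref{lem_curve}, draw a simple closed curve $\Sigma$ through $o$ and all clauses,
using the marked corner twice at $o$ and two different corners at each clause.
If $\Sigma$ crosses the edge for a literal $\ell$ in a clause $C$,
replace that occurrence by a new variable $y$,
put a new clause $\ell\vee\bar y$ at the crossing,
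and put $y$ on the old edge just beyond the crossing, toward $C$.
When all crossings have been treated,
$\Sigma$ meets the drawing only in $o$ and in the clauses $C_1,\dots,C_k$, in this order.
Each clause has two or three edges, with at least one on each side of $\Sigma$.

\medskip\noindent
{\em Step 3: The blue subgraph.}
Put $w_0=w_k=o$, and for $0<j<k$ put a vertex $w_j$ on $\Sigma$ between $C_j$ and $C_{j+1}$.
Replace the part of $\Sigma$ from $w_{j-1}$ to $w_j$ by the following blue {\em block},
drawn close to it.

If $C_j$ has two literals, the block consists of two parallel edges $w_{j-1}w_j$
labeled by these literals.
Otherwise, let $C_j=\ell_1\vee\ell_2\vee\ell_3$,
where the edges for $\ell_1$ and $\ell_2$ are on the same side of $\Sigma$,
that for $\ell_1$ being nearer to $w_{j-1}$.
Take a new vertex $t$ and a new variable $y$ of Alice, placed at the end of the order.
The block has two edges $w_{j-1}t$ labeled $\ell_1$ and $y$,
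two edges $tw_j$ labeled $\ell_2$ and $\bar y$,
and an edge $w_{j-1}w_j$ labeled $\ell_3$, as in Figure~\ref{fig_block}.
The site of $y$ lies in the triangular face inside the block.
There is a true path across the block if and only if
\[
\ell_3\vee\bigl((\ell_1\vee y)\wedge(\ell_2\vee\bar y)\bigr)
\]
holds, and this holds for some value of $y$ if and only if $C_j$ is true.

In both cases, each incidence edge of $C_j$ becomes a link to the blue edge carrying its literal.
The first and last edges are the edges at $o$ in the blocks of $C_1$ and $C_k$, respectively.
A true blue route exists exactly when every block has a true path across it.
Hence Alice can obtain one by her choice of the variables of this step
if and only if $\psi$ is true.

\begin{figure}[htb]
\centering
\begin{tikzpicture}
\coordinate (A) at (0,0); \coordinate (T) at (3,0.9); \coordinate (B) at (6,0);
\draw (A) to[bend left=40] node[above left]{$\ell_1$} (T);
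\draw (T) to[bend left=40] node[above right]{$\ell_2$} (B);
\draw (A) -- node[above]{$y$} (T) -- node[above]{$\bar y$} (B);
\draw (A) to[bend right=30] node[below]{$\ell_3$} (B);
\draw[dotted,thick] (1.5,0.45) -- (3,-0.2) -- (4.5,0.45);
\fill (2.94,-0.26) rectangle (3.06,-0.14);
\fill (A) circle (2pt) node[left]{$w_{j-1}$};
\fill (B) circle (2pt) node[right]{$w_j$};
\fill (T) circle (2pt) node[above]{$t$};
\end{tikzpicture}
\caption{The block of a clause with three literals, and the site and links of $y$}
\label{fig_block}
\end{figure}

\medskip\noindent
{\em Step 4: The red subgraph.}
Redraw a small disc around $o$ as follows.
Place vertices $r=r_0,r_1,\dots,r_m=o$ from left to right,
with the blue edges leaving $o$ to the right.
Join $r_{i-1}$ and $r_i$ by an upper red edge labeled $p_i$ and a lower red edge labeled $q_i$.
Put the site of $p_i$ above the upper edge and that of $q_i$ below the lower edge,
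and link them to these edges.
Around this figure the sites appear in the order~\eqref{eq_order}.
So, after a reflection if necessary,
the incidence edges that used to end at $o$ can be led to their sites without crossings.
A true red route exists if and only if $p_i\vee q_i$ holds for all $i$.

\medskip
No step negates a variable of Bob.
Each of Alice's sites has at most three links, so those of the same sign are consecutive.
We have therefore built a network in polynomial time,
and its game has the same winner as~\eqref{eq_game}.
\end{proof}

\section{Planar Eulerian graphs}\label{sec_euler}

\begin{thm}\label{thm_main}
Deciding whether Alice wins the feedback game is {\rm PSPACE}-complete
on connected planar Eulerian graphs $G$ with $\Delta(G)\leq4$ and $\beta(G)\leq2$.
\end{thm}

A play has at most $|E(G)|$ moves, so the problem is in PSPACE.
For hardness, we turn a network $N$ into a plane graph $G$ in four steps.

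\medskip\noindent
{\em The track.}
Apply Lemma~\ref{lem_curve} to $N$ with its sites and links,
regarding the ends of the links as vertices.
We obtain a directed simple closed curve that starts at $r$
and visits the sites in the order of the variables.
At $r$ and at Bob's sites we let it enter and leave through the same corner.
At the site of a variable $x$ of Alice
we let it separate the links for $x$ from those for $\bar x$.

If $x$ belongs to Bob, push the curve slightly off the site, into its corner,
and draw a small circle around the site that touches the curve in one point.
We call the circle the {\em loop} of $x$, and the point its {\em base}.
If $x$ belongs to Alice, draw a small circle around the site.
The curve enters the circle at the {\em fork} of $x$ and leaves it at the {\em join} of $x$.
These two points are connected by three {\em branches}:
the middle branch through the site,
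the branch of $x$ on the side of the links for $x$,
and the branch of $\bar x$ on the other side.
The curve and the circles form the {\em track},
and the part of the curve outside the circles is the {\em trunk}.

Pull each edge of $N$ along its link, as a thin finger, until the tip is just inside the circle.
Then discard the sites and links.
The multigraph $N$ is still plane, and it has the following property.
\begin{quote}
$(*)$ An edge labeled $\ell$ crosses the loop or branch of $\ell$ twice.
All its other crossings with the track are on the trunk.
\end{quote}

\medskip\noindent
{\em The rings.}
At every crossing with the track, remove a short subarc from the edge of $N$.
By $(*)$, what remains of $N$ is a disjoint union of arcs and stars, one star for each vertex.
Thicken these pieces into disjoint discs, and call their boundaries {\em rings}.
Let $R_v$ be the ring around a vertex $v$.
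The rings other than $R_o$ are red or blue according to the pieces they come from.
Adjust the trunk near $r$ so that it touches $R_r$ from outside in a single point $\rho$.
No other point of the track is on a ring.

\medskip\noindent
{\em The gates.}
At every former crossing we put a {\em gate}, as in Figure~\ref{fig_gate}.
It consists of two {\em poles} joined by three paths of length~2,
whose middle vertices are the {\em core} and the two {\em contacts}.
The path through the core replaces a short subarc of the track.
The contacts lie on the two rings facing the crossing.
All six edges of a gate are counted as edges of the track.

A gate is red or blue according to its edge of $N$.
A blue gate has black poles and white middle vertices, and is {\em owned} by Alice.
A red gate has white poles and black middle vertices, and is owned by Bob.
With the rings as vertices and the gates as edges, we see a subdivision of $N$.

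\begin{figure}[htb]
\centering
\begin{tikzpicture}
\draw (-3.2,0) -- (3.2,0) node[right]{track};
\draw (-1.7,0) -- (0,1.1) -- (1.7,0) -- (0,-1.1) -- cycle;
\draw[very thick] (-0.9,2) arc (180:360:0.9);
\draw[very thick] (-0.9,-2) arc (180:0:0.9);
\node at (1.5,1.8) {ring}; \node at (1.5,-1.8) {ring};
\fill (-1.7,0) circle (3pt) node[above left]{pole};
\fill (1.7,0) circle (3pt) node[above right]{pole};
\filldraw[fill=white] (0,0) circle (3pt);
\filldraw[fill=white] (0,1.1) circle (3pt);
\filldraw[fill=white] (0,-1.1) circle (3pt);
\node at (0,0.32) {\small core};
\node at (0,1.62) {\small contact}; \node at (0,-1.62) {\small contact};
\end{tikzpicture}
\caption{A blue gate; in a red gate, black and white are exchanged}
\label{fig_gate}
\end{figure}

\medskip\noindent
{\em The remaining vertices.}
On the trunk, directly after $\rho$, put a vertex $c$ and then the starting vertex $s$.
Replace the arc from $c$ to $s$ by three parallel arcs.
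These three arcs and the arc from $\rho$ to $c$ form the {\em tail}.
From now on the tail is not counted as part of the track,
so the trunk runs from $s$ to $\rho$.
On $R_o$, put a vertex $\tau$ in the gap between the contacts of the first edges
and those of the last edges.
Thus the cyclic order on $R_o$ is: red contacts, first contacts, $\tau$, last contacts.

Color $s$, $\rho$, $\tau$ and the forks black, and color $c$, the joins and the bases white.
The vertices named so far divide the rings, the tail and the track outside the gates into arcs.
Turn each of these arcs into a properly colored path of length 3 or~4.
Finally, subdivide the last edge of the trunk by a black vertex $u$, adjacent to $\rho$,
and attach at $\tau$ a triangle with one new black vertex and one new white vertex.

\medskip
This completes $G$. It is simple, connected and plane, and it is built in polynomial time.
The poles, contacts, forks, joins, bases and the vertices $s,c,\rho,\tau$ have degree~4.
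All other vertices have degree~2.
The only monochromatic edges are $u\rho$ and one edge of the triangle, incident with $\tau$.
Hence $G$ is Eulerian, $\Delta(G)=4$ and $\beta(G)\leq2$.

The {\em first stage} of a play lasts until the token reaches $\rho$.
A player is {\em regular} if, during this stage, the player uses only edges of the track
and behaves as follows at every gate he or she owns:
from the pole at which the token arrives the player moves to the core,
and from the other pole the player moves out of the gate.
A gate is {\em open} if its path through the core has been erased and its other two paths are intact.
An edge or a route of $N$ is open if all its gates are open.

\begin{lem}\label{lem_first}
Suppose that Alice's first move is on the track.
Then either player is able to be regular, whatever the opponent does.
If at least one player is regular, the token stays on the track,
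traverses the whole trunk from $s$ to $\rho$, and arrives with Bob to move.
At that moment the following hold.
\begin{enumerate}
\item[(a)] In each gate, zero, one or three of its paths are entirely erased and the rest are intact.
The poles of an open gate are adjacent only to its contacts.
\item[(b)] Every gate on an untraversed loop or branch is intact.
\item[(c)] Every gate owned by a regular player that lies on the trunk,
or on a traversed loop or branch, is open.
\end{enumerate}
\end{lem}
\begin{proof}
Until $u\rho$ is used, Alice moves from black vertices and Bob from white ones.
So the owner of a gate moves from its poles, and the other player from its middle vertices.
Before reaching $\rho$, the token can leave the track only at a contact.
If the owner of the gate is regular, the token never visits its contacts.
If the other player is regular, that player moves from a contact to the opposite pole.
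This move is available, since the paths of the gate are then always erased as a whole.

Each pole has just one edge outside its gate.
Hence a token that enters a gate at one pole leaves it at the other,
after traversing one or three of its paths.
Likewise, a token that reaches a fork leaves the corresponding join by the trunk
after traversing one or three branches,
and a loop is either skipped or traversed once.
So the token reaches $u$, and Alice moves it to $\rho$.
Statements (a)--(c) follow from this description.
\end{proof}

In the next two lemmas we fix a position reached as in Lemma~\ref{lem_first}.
Let $G'$ be the remaining graph,
and let $H$ be obtained from $G'$ by deleting the edges of the tail and the triangle.
We write $\partial_H$ for $\partial$ in $H$,
and $\partial_R$ for $\partial$ in the union of the rings.
No edge of a ring has been erased so far.

\begin{lem}\label{lem_ext}
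Let $\chi$ be one of the colors black and white.
Let $P$ be a set of open gates whose poles have color $\chi$,
and let $K$ be the set of their contacts.
Let $X_0$ be a set of ring vertices of color $\chi$ such that
every open gate has both or neither of its contacts in $X_0$.
Then by adding poles and cores of color $\chi$ to $X_0$ we can obtain a set $X$ with
\[
\partial_H X=\partial_R X_0\mathbin{\triangle}K .
\]
\end{lem}
\begin{proof}
Add one pole of each gate in $P$.
By Lemma~\ref{lem_first}(a), the edges at these poles contribute exactly $K$ to $\partial_H X$.

Now consider a gate whose middle vertices have color $\chi$.
If its path through the core is intact,
add the core exactly when $X_0$ contains an odd number of the contacts on its intact paths.
Then each pole is adjacent to an even number of middle vertices in $X$.
If the path through the core is erased,
the gate is open or has no edges left, and the same holds by the assumption on $X_0$.
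So these gates contribute nothing.
All other edges of $H$ incident with $X$ are ring edges, which contribute $\partial_R X_0$.
\end{proof}

We shall build $X_0$ from two kinds of sets.
The set of all vertices of color $\chi$ on a ring has $\partial_R=\emptyset$.
If $a$ and $b$ are two vertices of the other color on a ring,
then the set of vertices of color $\chi$ on either arc between them has $\partial_R=\{a,b\}$.

\begin{lem}\label{lem_second}
Bob wins from the given position if and only if
there is an open red route and no open blue route.
\end{lem}
\begin{proof}
Suppose first that there is an open red route and no open blue route.
Let $P$ be the set of gates of an open red route, and let $K$ be the set of their contacts.
Every ring along this route, including $R_r$ and $R_o$,
contains exactly two vertices of $K\cup\{\rho,\tau\}$, and they are black.
Put into $X_0$ the white vertices of one arc between them.
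On $R_o$ choose the arc that contains the first contacts; it contains no last contact.
Also put into $X_0$ all white vertices of every blue ring
that can be reached from a first contact of $R_o$ through open blue gates,
without passing through $R_o$ again.

None of these blue rings is joined by an open gate to a last contact of $R_o$,
since that would complete an open blue route.
So every open blue gate has both or neither of its contacts in $X_0$.
Red gates have no contact in $X_0$, since their contacts are black.
As $\partial_RX_0=K\cup\{\rho,\tau\}$,
Lemma~\ref{lem_ext} gives a set $X$ of white vertices with $\partial_HX=\{\rho,\tau\}$.
It has no vertex on the tail or the triangle.
Hence, in $G'$, the set $X$ is independent, it contains no neighbor of $s$,
and $\partial X=\{\rho,\tau\}$.

Bob now keeps moving into $X$.
By Lemma~\ref{lem_rule}, as long as Alice has not moved to $\tau$,
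we have $\partial X=\{v,\tau\}$ whenever Bob is to move from a vertex $v$, so he can continue.
During these moves the token does not reach $s$, and so the game does not end.
Therefore Alice eventually moves to $\tau$.
Bob then enters the triangle, and all three of its edges are used.
Now both monochromatic edges of $G$ have been used,
so Bob wins by Observation~\ref{obs_parity}, however the play continues.

For the converse we choose a set $X_0$ of black vertices and a set $P$, in two cases.
\begin{itemize}
\item Suppose that there is no open red route.
Let $P=\emptyset$, and let $X_0$ consist of all black vertices
of $R_r$ and of the rings that can be reached from it through open red gates.
The ring $R_o$ is not among them.
\item Suppose that there is an open blue route. Let $P$ be its set of gates.
Every ring along this route contains exactly two contacts of these gates, and they are white.
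Put into $X_0$ the black vertices of one arc between them.
On $R_o$ choose the arc that avoids $\tau$; it contains all red contacts of $R_o$.
Also put into $X_0$ all black vertices of all red rings.
\end{itemize}
In both cases Lemma~\ref{lem_ext} applies and $\partial_RX_0=K$.
We obtain a set $X$ of black vertices with $\rho\in X$, $\tau\notin X$ and $\partial_HX=\emptyset$.
Add to $X$ all black vertices of the tail.
Each white vertex of the tail then has two or four neighbors in $X$,
and the edge of the track at $s$ has been erased.
So $\partial X=\emptyset$ in $G'$.
The only monochromatic edge of $G'$ is incident with $\tau$, so $X$ is independent.
Thus $X$ is an even kernel of $G'$ containing $\rho$ and $s$.

After Bob moves from $\rho$ to a vertex $v$, we have $\partial X=\{v\}$.
By Lemma~\ref{lem_rule}, Alice can answer every move by moving into $X$,
and Bob never moves to a vertex of $X$.
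Hence it is Alice who reaches $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
By Theorem~\ref{thm_net}, it suffices to show that
the winner of the network game on $N$ wins the feedback game on $G$.
Note that Alice moves at the forks and Bob at the bases and joins,
and that the token meets the variables in their order.

Suppose that Alice wins the network game. She starts on the track and is regular.
She regards a variable of Bob as true exactly when he traverses its loop.
On first reaching a fork, she takes the branch of the literal that her winning strategy makes true.
By $(*)$ and Lemma~\ref{lem_first}(c), every true blue edge becomes open.
By $(*)$ and Lemma~\ref{lem_first}(b), every open red edge is true.
So there is an open blue route or no open red route, and she wins by Lemma~\ref{lem_second}.

Suppose that Bob wins the network game.
If Alice starts along one of the three paths from $s$ to $c$, each of length~3,
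then Bob leaves $c$ by another of them and wins.
Otherwise he is regular, and he leaves every join by the trunk at once.
Then exactly one branch is traversed for each variable $x$ of Alice,
and he regards $x$ as true exactly when this is the branch of $x$.
He traverses the loop of one of his variables exactly when his winning strategy makes it true.
By $(*)$ and Lemma~\ref{lem_first},
every true red edge becomes open and every open blue edge is true.
So there is an open red route and no open blue route, and he wins by Lemma~\ref{lem_second}.
\end{proof}

We can also get rid of the vertices of degree~2, but only by giving up the bound $\beta\leq2$.
Indeed, by Euler's formula a connected 4-regular plane graph has at least eight triangular faces,
and hence it has $\beta\geq4$.

\begin{cor}
Deciding whether Alice wins the feedback game is {\rm PSPACE}-complete
on connected $4$-regular planar graphs.
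\end{cor}
\begin{proof}
Let $T$ be obtained from a 6-cycle by joining three pairwise non-adjacent vertices to one another.
Call its three vertices of degree~2 its tips.
Take three copies $A,B,C$ of $T$.
Identify one tip of $A$ with a tip of $B$, a second tip of $A$ with a tip of $C$,
and the two remaining tips of $B$ with those of $C$, in pairs.
The resulting graph $J$ is planar, and its tips form an even kernel $X$.
The third tip $w$ of $A$ has degree~2, and all other vertices have degree~4.

Attach a copy of $J$, by its vertex $w$, to every vertex of degree~2 of the graph $G$ above.
The result is 4-regular and planar, and nothing is attached at $s$.
The winner on $G$ keeps the same strategy.
If the opponent enters a copy of $J$,
the winner moves into $X$ at every turn, by Lemma~\ref{lem_rule} applied in $J$.
The token must come back to $w$, and since $w\in X$, it is the winner who brings it there.
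That copy is then inaccessible, and the opponent is again to move from $w$.
So the winner is unchanged.
\end{proof}

\section{Planar graphs of maximum degree three}\label{sec_cubic}

When the token can get stuck, a single monochromatic edge is enough.
As in Schaefer's reduction~\cite{Sch}, a variable is set by choosing one of two paths.
The clauses are then checked by the linear system of Lemma~\ref{lem_bip}.

\begin{thm}\label{thm_cubic}
Both for the feedback game and for undirected edge geography,
deciding whether the first player wins is {\rm PSPACE}-complete
on connected planar graphs $G$ with $\Delta(G)\leq3$ and $\beta(G)\leq1$.
\end{thm}
\begin{proof}
Membership in PSPACE is as before.
Let $\Phi$ be a quantified Boolean formula with variables $x_1,\dots,x_n$, in the order of the prefix,
and with $m$ clauses of three literals each.
Number the occurrences of literals $1,\dots,3m$.
We construct a graph on which Bob wins if and only if $\Phi$ is true.
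This suffices, as PSPACE is closed under complementation.

For each $x_i$ take two vertices $f_i,g_i$,
black if $x_i$ is universal and white if it is existential.
Join them by two properly colored paths of length at least~2,
the {\em branches} of $x_i$ and $\bar x_i$.
Make the branch of each literal long enough to contain in its interior
disjoint subpaths $y_ja_jy'_j$, with $a_j$ black, one for each occurrence $j$ of that literal.
Add a black vertex $h_j$ adjacent to $y_j$ and $y'_j$,
drawn outside the cycle formed by the two branches.
Take three more black vertices $s,u,\rho$.
Join $s$ to $f_1$, each $g_i$ to $f_{i+1}$ for $i<n$, and $g_n$ to $u$ by properly colored paths,
and add the edge $u\rho$.
We obtain a plane graph $F$ with $\rho$ and all $h_j$ on its outer face.

Let $L$ be the space of vectors $(\zeta_0,\dots,\zeta_{3m})$ over $\mathbb{F}_2$
such that $\zeta_j+\zeta_k+\zeta_l=\zeta_0$ whenever $j,k,l$ are the occurrences in a clause.
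It is the set of outputs of a circuit of two-input XOR gates and two-way splitters,
whose inputs are $\zeta_0$ and two coordinates from each clause.
Draw this circuit with all wires descending and with the outputs at the bottom,
ordered to match the cyclic order of $\rho,h_1,\dots,h_{3m}$ around $F$.
Replace every crossing by the standard planar crossover (see~\cite{McC}),
which exchanges two values $\xi,\eta$ by computing $\xi+\eta$ and adding it to each of them.

Turn the circuit into a graph $Z$ as follows.
A wire becomes a white vertex.
An XOR gate becomes a black vertex adjacent to its three wires.
A splitter becomes a white vertex joined to its three wires by paths of length~2,
with black middle vertices.
Let $z_0,\dots,z_{3m}$ be the output wires.
A set of white vertices has $\partial=\emptyset$ in $Z$
exactly when its indicator function is an evaluation of the circuit.
So the restrictions of these indicator functions to $(z_0,\dots,z_{3m})$ are precisely the vectors of $L$.

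Let $G$ consist of $F$, $Z$ and the edges $\rho z_0$ and $h_jz_j$ for $1\leq j\leq 3m$.
It is connected and planar, $\Delta(G)\leq3$, and $u\rho$ is its only monochromatic edge.
The starting vertex $s$ is a leaf, so the two games coincide on $G$.
Until $u\rho$ is used, Alice moves from black vertices.
Thus she chooses the branches for the universal variables, and Bob those for the existential ones.
We regard the literal of the chosen branch as true.

Suppose that $\Phi$ is true.
Bob chooses his branches by a winning strategy of the existential player.
Before $\rho$ is reached he never moves to any $h_j$,
and from a white $g_i$ he moves on toward $u$.
If Alice turns into the other branch at a black $g_i$,
the token runs along it to $f_i$, where she has no move.
Otherwise the token reaches $\rho$ with Bob to move, and the remaining graph is bipartite.
Choose a set $I$ consisting of one true occurrence from each clause.
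The indicator vector of $I\cup\{0\}$ lies in $L$.
Take a corresponding set of white vertices of $Z$, and add $y_j$ for every $j\in I$.
For these $j$, the only remaining neighbor of $y_j$ is $h_j$.
So the resulting set $X$ has $\partial X=\{\rho\}$, and Bob wins by Lemma~\ref{lem_bip}.

Suppose that $\Phi$ is false.
Alice chooses her branches by a winning strategy of the universal player,
and from a black $g_i$ she moves on toward $u$.
Before $\rho$ is reached, she answers a move from one of $y_j,y'_j$ to $h_j$
by moving to the other.
Bob may thus pass between $y_j$ and $y'_j$ through either $a_j$ or $h_j$.
If he then turns back through the other one, Alice's reply leaves him without a move.
If he turns into the other branch at a white $g_i$,
he either loses in this way or is left without a move at $f_i$.

So we may assume that the token reaches $\rho$ with Bob to move,
and that the branches of the false literals, together with the edges at their vertices $h_j$, are intact.
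Some clause has three false literals.
Suppose that a set $X$ of white vertices has $\partial X=\{\rho\}$ in the remaining graph.
Then $z_0\in X$, and the indicator vector of $X$ on $(z_0,\dots,z_{3m})$ lies in $L$.
Hence $z_j\in X$ for some occurrence $j$ in the false clause.
Since $a_j\notin\partial X$, the set $X$ contains both or neither of $y_j$ and $y'_j$.
But then $h_j\in\partial X$, a contradiction.
By Lemma~\ref{lem_bip}, Alice wins.
\end{proof}

A connected graph with $\Delta\leq2$ is a path or a cycle,
and a connected Eulerian graph with at least one edge and $\Delta\leq3$ is a cycle.
The game is trivial on these graphs.
Combining this with Proposition~\ref{prop_easy} and Theorems~\ref{thm_main} and~\ref{thm_cubic},
we get the following classification.

\begin{cor}\label{cor_table}
Fix integers $d,k\geq0$, and consider the problem of deciding the winner of the feedback game
on connected graphs with $\Delta\leq d$ and $\beta\leq k$.
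\begin{enumerate}
\item The problem is {\rm PSPACE}-complete if $d\geq3$ and $k\geq1$, and is in {\rm P} otherwise.
\item Restricted to Eulerian graphs, it is {\rm PSPACE}-complete if $d\geq4$ and $k\geq2$,
and is in {\rm P} otherwise.
\end{enumerate}
Both statements remain true if the graphs are also required to be planar.
\end{cor}

The graphs constructed for Theorem~\ref{thm_main} contain two vertex-disjoint odd cycles,
namely the triangle and a cycle through the track and the tail.
So our reduction does not answer the following question.

\begin{prob}
What is the complexity of the feedback game on planar Eulerian graphs
that can be made bipartite by deleting one vertex?
\end{prob}

\end{document}
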